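# A Short Proof of the Regret Expansion for the Hybrid Weighted Nearest Neighbour Classifier

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the regret expansion for the hybrid weighted nearest neighbour classifier of Lee and Soleymani (2025). One argument covers both exponential and uniform weights. We expand a single nearest neighbour smoother in $L^4$, compose two such smoothers by Minkowski's inequality, and pass to the regret by dominated convergence. The proof needs fewer assumptions than the original and gives smaller remainders. It also shows that the published variance constant must be corrected when the two smoothers use neighbourhoods of comparable size. We prove the corrected expansion over the whole published range of tuning parameters, recover the published formula in every case in which it is true, and give an example in which it is false.

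**Keywords:** classification, nearest neighbour, regret, semi-supervised learning, twicing.

## 1. Introduction

The accuracy of a classifier is commonly measured by its regret, the amount by which its error rate exceeds that of the Bayes rule. For smooth populations, the regret of a local averaging rule is governed by its variance and squared bias along the Bayes decision boundary. Hall and Kang (2005) establish expansions of this kind for kernel rules, Hall et al. (2008) for the $k$-nearest neighbour rule, and Samworth (2012) for nearest neighbour rules with deterministic weights. Tumer and Ghosh (1996) relate the regret, less formally, to the mean squared displacement of the estimated boundary.

Lee and Soleymani (2025), referred to below as LS, study a semi-supervised classifier whose weights are random. It smooths a nearest neighbour estimate a second time, over an unlabelled sample, and uses the resulting change to cancel the leading bias. Their main result expands its regret for exponential weights (their Theorem 1), with a counterpart for uniform weights (their Theorem 3). Their proof, the only one known to us, computes second moments from the joint distribution of the neighbours of two different points. Uniform weights require a separate calculation involving a multivariate Berry–Esseen bound. The last step invokes asymptotic normality and refers to an adaptation of Samworth's proof.

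We avoid these moment calculations by keeping the two smoothers random and measuring errors in $L^4$. The second smoother is an average over points independent of the labelled sample, so it does not enlarge the $L^4$ error of the first. An expansion about one point at a time therefore suffices. The same fourth moment bound supplies the dominating function needed to integrate across the decision boundary. No result of LS or Samworth (2012) is used.

Several ingredients are familiar. Smoothing again to remove bias is the twicing of Tukey (1977). Stuetzle and Mittal (1979) identify its equivalent kernel $2K-K*K$, and Park et al. (2009) study its iterates. Conditioning on neighbour distances and reducing them to uniform order statistics are standard devices: see Biau and Devroye (2015). Okuno and Shimodaira (2020) and Demirkaya et al. (2024) expand nearest neighbour bias in even powers of the radius and cancel terms by combining different scales.

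The theorems of LS cannot be proved exactly as printed. Their conditions allow the ratio of the two smoothing radii to stay away from zero, and the variance constant then depends on that ratio. We determine the correct constant. It reduces to theirs when the ratio tends to zero, and their bounds on the order of the regret hold in all cases.

Section 2 describes the classifier in terms of two smoothing operators. Section 3 states the expansion and compares it with those of LS. Section 4 gives the counterexample, and Section 5 concludes. The Appendix contains the proofs.

## 2. Hybrid weighted nearest neighbour classifier

Consider two populations on $\mathbb R^d$ with densities $f,g$ and prior probabilities $\pi_f,\pi_g\in(0,1)$. Put $f_\pi=\pi_ff+\pi_gg$ and $q=\pi_ff/f_\pi$, with $q=0$ where $f_\pi=0$. The labelled pairs $(X_i,Y_i)$, $i\le n$, are independent copies of $(X,Y)$, where $X$ has density $f_\pi$ and $\mathbb P(Y=1\mid X)=q(X)$. The unlabelled points $Z_1,\dots,Z_m$ form an independent random sample from $f_\pi$. Write $X_{(i)}(x)$ and $Z_{(j)}(x)$ for the sample points in order of Euclidean distance from $x$.

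Let $\psi(t)$ be either $e^{-t}$ or $\mathbf 1\{t\le1\}$, for $t\ge0$. Define weights summing to one by
$$
w_i\propto\psi(i/k_1)\quad(i\le n),\qquad w_j^*\propto\psi(j/k_2)\quad(j\le m).
$$
The first choice gives the exponential weights of LS, with decay rates $\ell_1=1/k_1$ and $\ell_2=1/k_2$. The second, with integers $k_1,k_2$, gives their uniform weights. Set
$$
h_1=(k_1/n)^{1/d},\qquad h_2=(k_2/m)^{1/d},\qquad \rho=h_1^2/h_2^2,
$$
and define the random smoothing operators
$$
A\phi(x)=\sum_iw_i\,\phi\big(X_{(i)}(x)\big),\qquad B\phi(x)=\sum_jw_j^*\,\phi\big(Z_{(j)}(x)\big).
$$

Let $\omega_i(x)$ be the weight that $A$ gives to $X_i$ at $x$. The supervised vote proportion is $\hat p=\sum_i\omega_i\mathbf 1\{Y_i=1\}$, and the sequential one is $\hat s=B\hat p$. Both theorems of LS use the mixing coefficient $\varsigma=1+\rho$. The hybrid classifier $\mathscr T$ thus chooses class 1 at $x$ exactly when $\hat\Pi(x)>1/2$, where
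$$
\hat\Pi=(1+\rho)\hat p-\rho\hat s=H\hat p,\qquad H=I-\rho(B-I).
$$
With $\varepsilon_i=\mathbf 1\{Y_i=1\}-q(X_i)$ and $W_i=H\omega_i$, linearity gives
$$
\hat\Pi=HAq+\sum_iW_i\varepsilon_i.\tag{1}
$$

## 3. Theory

### 3.1 Assumptions

Let $\mathcal R\subset\mathbb R^d$ be a compact $d$-dimensional manifold with boundary $\partial\mathcal R$. We retain three conditions of LS, under their labels.

**(R1)** The set $\mathcal S=\{x\in\mathcal R:q(x)=1/2\}$ is nonempty.

**(R2)** The gradient of $q|_{\partial\mathcal R}$ vanishes nowhere on $\mathcal S\cap\partial\mathcal R$.

**(C2)** On an open set $\mathcal X_0\supset\mathcal R$, the densities $f,g$ are of class $C^4$ and bounded away from zero, and $\nabla q\ne0$ wherever $q=1/2$.

Openness is understood in $\mathbb R^d$, as in Samworth (2012) and as required by the small-ball expansions in LS. We do not need their moment condition (C1).

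The regret is
$$
REGRET_{\mathcal R}(\mathscr T)=\mathbb P\big(\mathscr T(X)\ne Y,\ X\in\mathcal R\big)-\mathbb E\big[\min\{q(X),1-q(X)\};X\in\mathcal R\big],
$$
with $(X,Y)$ independent of the data. Write $\Omega_{d-1}$ for surface measure and put
$$
d\nu=f_\pi\|\nabla q\|^{-1}\,d\Omega_{d-1}\quad\text{on }\mathcal S.
$$
The assumptions make $\mathcal S$ a nonempty compact $(d-1)$-manifold with boundary $\mathcal S\cap\partial\mathcal R$, the latter being empty if $d=1$. Hence $0<\nu(\mathcal S)<\infty$ and $\Omega_{d-1}(\mathcal S\cap\partial\mathcal R)=0$.

As $n\to\infty$, we require of $m$ and the tuning parameters only that
$$
k_1\to\infty,\qquad k_2\to\infty,\qquad h_2\to0,\qquad\rho=O(1).\tag{2}
$$

### 3.2 Expansion of the regret

Let $\mathcal V_d$ be the volume of the unit ball. Define probability densities on $\mathbb R^d$ by $K(u)=\psi(\|u\|^d)/\mathcal V_d$ and $K_\rho(u)=\rho^{d/2}K(\rho^{1/2}u)$, and put
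$$
\kappa(\rho)=\mathcal V_d\int\{(1+\rho)K-\rho K*K_\rho\}^2,\qquad\kappa(0)=\mathcal V_d\int K^2=\int_0^\infty\psi^2.
$$
Thus $\kappa(0)$ is $1/2$ for exponential weights and $1$ for uniform weights. The characteristic function $\hat K$ is real and is less than one away from the origin. Plancherel's identity,
$$
\kappa(\rho)=\frac{\mathcal V_d}{(2\pi)^d}\int\hat K(t)^2\big[1+\rho\{1-\hat K(t/\sqrt\rho)\}\big]^2dt,
$$
shows that $\kappa$ is continuous on $[0,\infty)$ and that $\kappa(\rho)>\kappa(0)$ for $\rho>0$.

The label noise, the randomness of the unlabelled points and the residual bias have respective scales
$$
\tau_1=k_1^{-1/2},\qquad\tau_2=\rho h_2k_2^{-1/2},\qquad\tau_3=h_1^2h_2^2.
$$
Write $\tau^2=\tau_1^2+\tau_2^2+\tau_3^2$.

**Theorem 1** *Under (R1), (R2), (C2) and (2),*
$$
REGRET_{\mathcal R}(\mathscr T)=\int_{\mathcal S}\Big\{\frac{\kappa(\rho)}4\tau_1^2+v\,\tau_2^2+(\beta_0+\rho\beta_1)^2\tau_3^2\Big\}d\nu+o(\tau^2),
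$$
*where $v,\beta_0,\beta_1$ are continuous functions on $\mathcal S$ that depend only on $f_\pi$, $q$ and $\psi$.*

In particular, the regret splits into variance and bias components, $\mathscr R^V+\mathscr R^B$, with
$$
\mathscr R^V=\frac{\kappa(\rho)\,\nu(\mathcal S)}{4k_1}\{1+o(1)\}+O\Big(\frac{\rho h_1^2}{k_2}\Big),\qquad\mathscr R^B=O(h_1^4h_2^4).\tag{3}
$$

**Remark 1** For any $m\to\infty$, take $h_2=\max\{m^{-1/(d+6)},n^{-1/(d+8)}\}$ and $h_1=(nh_2^4)^{-1/(d+4)}$, rounding $k_1,k_2$ if necessary. Then (2) holds, $\tau_1\asymp\tau_3$ and $\tau_2=O(\tau_3)$. The regret therefore has order
$$
\max\big\{n^{-4/(d+4)}m^{-4d/\{(d+4)(d+6)\}},\ n^{-8/(d+8)}\big\}.
$$
For large $m$ this improves on the bound $n^{-6/(d+6)}$ of LS. It then equals the rate that Samworth (2012) obtains with signed deterministic weights and four derivatives.

### 3.3 Exponentially weighted nearest neighbour

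Theorem 1 of LS assumes that $m$ lies between two positive powers of $n$ and that, for a small $\epsilon>0$,
$$
\ell_1n^\epsilon+\ell_2m^\epsilon+\frac{n^{d\epsilon}}{n\ell_1}+\frac{m^{d\epsilon}}{m\ell_2}+\frac{m\ell_2}{n\ell_1}=O(1).\tag{4}
$$
With $\Delta_E=h_1^4h_2^2+\ell_2h_1^2$, it asserts that the regret is the sum of
$$
\mathscr R^V=8^{-1}\ell_1\nu(\mathcal S)\{1+o(1)\}+O(\Delta_E),\qquad\mathscr R^B=O\{(\ell_1^2+\ell_2^2+h_2^4)h_1^4\}.\tag{5}
$$

**Corollary 2** *Assume (R1), (R2), (C2), (4) and $m\to\infty$. Then (5) holds with $8^{-1}$ replaced by $\kappa(\rho)/4$. It holds as printed if and only if*
$$
\{\kappa(\rho)-\kappa(0)\}\ell_1=o(\ell_1)+O(\Delta_E).\tag{6}
$$
*In particular, it holds as printed whenever $\rho\to0$ or $\ell_1=O(\Delta_E)$.*

### 3.4 Uniformly weighted nearest neighbour

Theorem 3 of LS replaces (4) by
$$
\frac{k_1n^\epsilon}{n}+\frac{k_2m^\epsilon}{m}+\frac{n^{4/(d+4)}}{k_1}+\frac{m^{4/(d+4)}}{k_2}+\frac{k_1m}{k_2n}=O(1).\tag{7}
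$$
With $\Delta_U=h_1^6+(h_1^4h_2^d+k_1^{-1/2}h_1^4+k_2^{-1/2}h_1^2h_2^2)\log n$, it asserts that the regret is the sum of
$$
\mathscr R^V=(4k_1)^{-1}\nu(\mathcal S)\{1+o(1)\}+O(\Delta_U),\qquad\mathscr R^B=O(h_1^4h_2^4).\tag{8}
$$

**Corollary 3** *Assume (R1), (R2), (C2), (7) and $m\to\infty$. Then (8) holds with $(4k_1)^{-1}$ replaced by $\kappa(\rho)/(4k_1)$. It holds as printed if and only if*
$$
\{\kappa(\rho)-\kappa(0)\}/k_1=o(1/k_1)+O(\Delta_U+h_1^4h_2^4),
$$
*and in particular whenever $\rho\to0$.*

## 4. An example

Let $d=2$, and take two equally likely normal populations with means $(\pm1,0)$ and identity covariance. Let $\mathcal R$ be the unit disc, so that $\mathcal S$ is its vertical diameter. Use exponential weights with $m=n$ and $\ell_1=\ell_2=n^{-1/2}$. Every hypothesis of Theorem 1 of LS holds, with $\rho=1$ and $\Delta_E=O(n^{-1})$.

Here $K(u)=\pi^{-1}e^{-\|u\|^2}$, whose convolution powers satisfy $\pi\int K^{*i}K^{*j}=1/(i+j)$. Hence
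$$
\kappa(1)=\pi\int(2K-K*K)^2=\frac42-\frac43+\frac14=\frac{11}{12}.
$$
By (3), $n^{1/2}REGRET_{\mathcal R}(\mathscr T)\to\frac{11}{48}\nu(\mathcal S)$, whereas (5) gives the limit $\frac6{48}\nu(\mathcal S)$.

The discrepancy can be traced to equations (A13) and (A16) of LS, which give $\operatorname{Var}(\hat s)$ and $\operatorname{Cov}(\hat p,\hat s)$ the same leading term as $\operatorname{Var}(\hat p)$. The second smoothing averages $\hat p$ over points whose neighbourhoods overlap only partly, so these three quantities differ.

## 5. Concluding remarks

We have derived the regret of the hybrid classifier from one expansion of an ordinary nearest neighbour smoother. The overlap between the neighbourhoods of different points enters only through $\kappa(\rho)$. It need not be computed when $\rho\to0$, and otherwise a law of large numbers determines it. The corrected constant quantifies the increase in variance that accompanies the bias correction.

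## Appendix

### A.1 Proof of Theorem 1

Every subsequence has a further subsequence on which $\rho\to\rho_0$ and $\tau_j/\tau\to\alpha_j$ for $j=1,2,3$, so we may assume these limits exist. Write $\|\cdot\|_b$ for the $L^b(\mathbb P)$ norm. The symbols $O_4$ and $o_4$ denote orders in $L^4$, uniformly over the stated set of points. The constant $C$ may change between appearances.

We use two standard facts. Suppose that, conditionally on a $\sigma$-field $\mathcal F$, the variables $\xi_i$ are independent and centred, with $|\xi_i|\le c_i$ for $\mathcal F$-measurable $c_i$. All these objects may depend on $n$.

**(F1)** $\mathbb E(\sum\xi_i)^4\le3\,\mathbb E(\sum c_i^2)^2$. This follows by expanding the fourth power.

**(F2)** If $\sum c_i^4\to0$ and $\sum\operatorname{Var}(\xi_i\mid\mathcal F)\to\sigma^2$ in probability, for a constant $\sigma^2$, then the conditional characteristic function of $\sum\xi_i$ converges in probability to that of $N(0,\sigma^2)$. This is Lyapunov's theorem, applied along almost surely convergent subsequences.

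#### Step 1. One smoother

Put $\gamma_{a,p}=\int_0^\infty t^{a/d}\psi(t)^p\,dt$ and
$$
L_1\phi=\gamma_{2,1}\frac{\nabla\phi^\top\nabla f_\pi/f_\pi+\operatorname{tr}(\nabla^2\phi)/2}{d\,(\mathcal V_df_\pi)^{2/d}},\qquad v_\phi=\gamma_{2,2}\frac{\|\nabla\phi\|^2}{d\,(\mathcal V_df_\pi)^{2/d}}.
$$

**Lemma 4** *Let $\phi$ be bounded and measurable on $\mathbb R^d$, and of class $C^{2s}$ near a compact set $\mathcal C\subset\mathcal X_0$. Write $(k,h)=(k_1,h_1)$. If $s=0$, then $A\phi=\phi+o_4(1)$ on $\mathcal C$. If $s=1$ or $2$, then*
$$
A\phi=\phi+\sum_{j=1}^sh^{2j}L_j\phi+hk^{-1/2}\zeta+o_4(h^{2s})\quad\text{on }\mathcal C,
$$
*where $\zeta=O_4(1)$, and $\zeta(z_n)\Rightarrow N(0,v_\phi(z))$ whenever $z_n\to z$ in $\mathcal C$. For $s=2$, $L_2\phi$ is a continuous function determined by $\phi$, $f_\pi$ and $\psi$. The same statements hold for $B$, with $(k,h)=(k_2,h_2)$ and the same $L_1,L_2$.*

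*Proof.* It suffices to treat $A$. For $z\in\mathcal C$ let $P_z(r)=\mathbb P(\|X-z\|\le r)$, and set
$$
R=\|X-z\|,\qquad T=P_z(R)^{1/d},\qquad D=\phi(X)-\phi(z).
$$
Write $R_i,T_i,D_i$ for the values at $X_{(i)}(z)$, so that $A\phi(z)-\phi(z)=\sum w_iD_i$.

We first show that, for fixed $a\ge0$ and $p\ge1$,
$$
k^{p-1}\sum_iw_i^pT_i^a=h^a\{\gamma_{a,p}+O_4(k^{-1/2}+h^4)\}.\tag{A1}
$$
The variable $T_i^d$ is the $i$th of $n$ uniform order statistics. It has the law of $U=S_i/S_{n+1}$, where the $S_i$ are partial sums of independent standard exponentials. Since $U$ is independent of $S_{n+1}$, we have $\mathbb E(S_i\mid U)=(n+1)U$. Jensen's inequality gives, for each fixed $b\ge1$,
$$
\|nT_i^d-i\|_b\le1+\|S_i-i\|_b\le C\sqrt i.
$$
Apply the inequality $|y^c-1|\le C(|y-1|+|y-1|^{c+1})$, valid for $y\ge0$, with $y=nT_i^d/i$ and $c=a/d$. This yields
$$
T_i^a=h^a(i/k)^{a/d}\{1+O_4(i^{-1/2})\}.
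$$
The function $t^{a/d}\psi(t)^p$ has bounded variation and exponentially small tails, and $n/k=h^{-d}$. Therefore
$$
\frac1k\sum_{i\le n}(i/k)^{a/d}\psi(i/k)^p=\gamma_{a,p}+O(k^{-1}+h^4).
$$
With an extra factor $(i/k)^{-1/2}$ in each term this expression stays bounded, by comparison with $\int_0^\infty t^{-1/2}e^{-t/2}dt$. The case $(a,p)=(0,1)$ gives $kw_i=\psi(i/k)\{1+O(k^{-1}+h^4)\}$. Minkowski's inequality now proves (A1).

If $s=0$, then for every $\delta>0$ we have $|D|\le\delta+C_\delta T$, and (A1) proves the claim.

Let $s\ge1$, and fix a small $r_0>0$. Given $R=r\le r_0$, we have $X=z+r\theta$, where $\theta$ has density proportional to $f_\pi(z+r\theta)$ on the unit sphere. With $\langle\cdot\rangle$ denoting the uniform average over $\theta$,
$$
\mathbb E(D\mid R=r)=\frac{\langle\{\phi(z+r\theta)-\phi(z)\}f_\pi(z+r\theta)\rangle}{\langle f_\pi(z+r\theta)\rangle},\qquad T^d=d\,\mathcal V_d\int_0^r\langle f_\pi(z+t\theta)\rangle\,t^{d-1}dt.
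$$
These spherical averages are even in the radius, so their Taylor expansions contain only even powers. In particular,
$$
r^2=\{\mathcal V_df_\pi(z)\}^{-2/d}T^2+c(z)T^4+O(T^6)
$$
for a continuous function $c$. Substituting this and using $\langle\theta\theta^\top\rangle=I/d$, we obtain, uniformly in $z$,
$$
|D|\le CT,\qquad\mathbb E(D\mid R)=\sum_{j=1}^s\frac{L_j\phi(z)}{\gamma_{2j,1}}T^{2j}+o(T^{2s}),\qquad\operatorname{Var}(D\mid R)=\frac{v_\phi(z)}{\gamma_{2,2}}T^2+o(T^2).\tag{A2}
$$
The middle formula defines $L_2\phi$. When $R>r_0$, the variable $T$ is bounded away from zero and $D$ is bounded. Thus (A2) holds for all $R$, each remainder $o(T^a)$ being at most $\delta T^a+C_\delta T^{a+1}$ in absolute value for every $\delta>0$.

Given all the distances to $z$, the $D_i$ are independent. By (A1) and (A2), the conditional mean of $\sum w_iD_i$ is
$$
\sum_{j=1}^sh^{2j}L_j\phi(z)+O_4(h^2k^{-1/2})+o_4(h^{2s}).
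$$
The centred terms $\xi_i=h^{-1}k^{1/2}w_i\{D_i-\mathbb E(D_i\mid R_i)\}$ are bounded by $c_i=Ch^{-1}k^{1/2}w_iT_i$. By (A1) and (A2) again, their conditional variances sum to $v_\phi(z)+o_4(1)$, while $\sum c_i^2=O_4(1)$ and $\sum c_i^4=O_4(1/k)$. So (F1) and (F2) apply. Take $\zeta=\sum\xi_i+O_4(h)$, where the last term absorbs the $O_4(h^2k^{-1/2})$ above. ∎

#### Step 2. Composing the smoothers

Fix a compact neighbourhood $\mathcal C\subset\mathcal X_0$ of $\mathcal R$. Let $e$ be a random function determined by the labelled sample, with $|e|\le C$ everywhere. Then
$$
\sup_{x\in\mathcal R}\|Be(x)\|_4\le\sup_{z\in\mathcal C}\|e(z)\|_4+Ch_2^5.\tag{A3}
$$
For the terms with $Z_{(j)}(x)\in\mathcal C$, this follows by conditioning on the unlabelled sample and applying Minkowski's inequality. For the others, use $\mathbf 1\{Z_{(j)}(x)\notin\mathcal C\}\le CT_j^5$ and (A1), with $T_j$ now computed from the unlabelled sample about $x$.

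Let $\phi_j$ equal $L_jq$ on $\mathcal C$ and zero elsewhere. Near $\mathcal R$, the function $\phi_1$ is $C^2$ by (C2), and $\phi_2$ is continuous. Define $e$ by
$$
Aq=q+h_1^2\phi_1+h_1^4\phi_2+e.
$$
Since $h_1^4=\rho\tau_3$, Lemma 4 gives $e=O_4(h_1\tau_1)+o_4(h_1^4)=o_4(\tau)$ on $\mathcal C$. Also $\rho h_2^5=h_2\tau_3$, so (A3) gives $He=o_4(\tau)$ on $\mathcal R$.

Now apply Lemma 4 for $B$ to $q,\phi_1,\phi_2$, with $s=2,1,0$ respectively. As $\rho h_2^2=h_1^2$, we obtain on $\mathcal R$
$$
\begin{aligned}
Hq&=q-h_1^2\phi_1-\tau_3\phi_2-\tau_2\zeta+o_4(\tau),\\
h_1^2H\phi_1&=h_1^2\phi_1-\rho\tau_3L_1\phi_1+o_4(\tau),\\
h_1^4H\phi_2&=\rho\tau_3\phi_2+o_4(\tau),
\end{aligned}
$$
where $\zeta$ comes from the expansion of $Bq$. On adding, the terms $h_1^2\phi_1$ cancel. With $\beta_0=-\phi_2$ and $\beta_1=\phi_2-L_1\phi_1$, equation (1) becomes
$$
\hat\Pi-q=\tau_1\eta-\tau_2\zeta+\tau_3(\beta_0+\rho\beta_1)+o_4(\tau),\qquad\eta=k_1^{1/2}\sum_iW_i\varepsilon_i.\tag{A4}
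$$

#### Step 3. The label noise

Condition on all the feature vectors in both samples. This fixes $\zeta$ and the $W_i$, and leaves the $\varepsilon_i$ independent and centred. Since $|W_i|\le C(\omega_i+B\omega_i)$, we have $\max|W_i|\le C/k_1$ and $\sum|W_i|\le C$. Hence $\eta=O_4(1)$ by (F1), and $k_1^2\sum W_i^4\le C/k_1$.

Let $x_n\in\mathcal R$ converge to $x\in\mathcal S$. We claim that
$$
k_1\sum_iW_i(x_n)^2\to\kappa(\rho_0)\quad\text{in probability}.\tag{A5}
$$
For every $z$, the vector $(\omega_i(z))_i$ is a permutation of $w=(w_i)_i$. The vector $(W_i(x_n))_i$ therefore lies within Euclidean distance $2\rho\|w\|$ of $(\omega_i(x_n))_i$. As $k_1\|w\|^2\to\kappa(0)$ by (A1), this proves (A5) when $\rho_0=0$. The case $\rho_0>0$ is proved in Appendix A.2.

The conditional variance of $\varepsilon_i$ is $1/4-\varphi(X_i)$, where $\varphi=(q-1/2)^2$. Apply Lemma 4 with $s=0$ to $A\varphi$ and $B\varphi$, and apply (A3) to $A\varphi-\varphi$. This gives
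$$
k_1\sum_iW_i(x_n)^2\varphi(X_i)\le C(A\varphi+BA\varphi)(x_n)=2C\varphi(x_n)+o_4(1)=o_4(1).
$$
By (F2), the conditional characteristic function of $\eta(x_n)$ tends in probability to that of $N(0,\kappa(\rho_0)/4)$. Since the conditioning fixes $\zeta(x_n)$, the two variables converge jointly to independent normal limits.

Put $\Xi_n=(\hat\Pi-q)/\tau$ and $v=v_q$. By (A4), $\Xi_n=O_4(1)$ on $\mathcal R$, and whenever $\mathcal R\ni x_n\to x\in\mathcal S$,
$$
\Xi_n(x_n)\Rightarrow\Xi(x)\sim N\Big(\alpha_3\{\beta_0(x)+\rho_0\beta_1(x)\},\ \alpha_1^2\kappa(\rho_0)/4+\alpha_2^2v(x)\Big).\tag{A6}
$$

#### Step 4. The regret

Let $Q_n(x)$ be the probability that $\mathscr T$ and the Bayes rule disagree at $x$. Conditioning on the test point and applying Markov's inequality give, respectively,
$$
REGRET_{\mathcal R}(\mathscr T)=\int_{\mathcal R}|2q-1|\,Q_nf_\pi,\qquad Q_n\le\min\big\{1,\ C\tau^4|q-1/2|^{-4}\big\}.
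$$
The part of $\mathcal R$ outside any fixed neighbourhood of $\mathcal S$ thus contributes $O(\tau^4)$.

Since $\nabla q\ne0$ on $\mathcal S$, we can cover $\mathcal S$ by finitely many charts $(t,y)\mapsto x(t,y)$ of $\mathbb R^d$ in which $t=q-1/2$. Take a subordinate continuous partition of unity near $\mathcal S$, with compact supports. For a member $\chi$, let $J(t,y)$ be $\chi f_\pi$ times the absolute Jacobian. Then $J$ is continuous with compact support, and $J(0,y)\,dy=\chi\,d\nu$ on $\mathcal S$. After the substitution $t=\tau u$, the contribution of $\chi$ to $\tau^{-2}REGRET_{\mathcal R}(\mathscr T)$ is
$$
\iint2|u|\,Q_n\big(x(\tau u,y)\big)\,\mathbf 1\{x(\tau u,y)\in\mathcal R\}\,J(\tau u,y)\,du\,dy.
$$

The integrand is at most $C\min\{|u|,|u|^{-3}\}$, and $y$ ranges over a bounded set. The indicator converges to $\mathbf 1\{x(0,y)\in\mathcal S\}$ unless $x(0,y)\in\partial\mathcal R$, which by (R2) excludes only a null set of $y$. For each remaining $y$ with $x(0,y)\in\mathcal S$, (A6) gives
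$$
Q_n\big(x(\tau u,y)\big)\to\mathbb P\big\{\Xi(x(0,y))/u<-1\big\}\quad\text{for almost every }u.
$$
For every real $a$ we have $\int2|u|\,\mathbf 1\{a/u<-1\}\,du=a^2$. Dominated convergence, Fubini's theorem and summation over $\chi$ therefore yield
$$
\tau^{-2}REGRET_{\mathcal R}(\mathscr T)\to\int_{\mathcal S}\mathbb E\,\Xi(x)^2\,d\nu(x).
$$
By (A6) and the continuity of $\kappa$, this is Theorem 1. ∎

### A.2 Proof of (A5) when $\rho_0>0$

We use the extended continuous mapping theorem (Billingsley, 1968, Theorem 5.5) in the following form.

**(F3)** Let finite measures $\lambda_n$ on a Euclidean space converge weakly to $\lambda$. Let $F_n,F$ be uniformly bounded measurable functions such that, for $\lambda$-almost every $y$, $F_n(y_n)\to F(y)$ whenever $y_n\to y$. Then $\int F_n\,d\lambda_n\to\int F\,d\lambda$.

Rescale space by $z\mapsto\tilde z=\{\mathcal V_df_\pi(x)\}^{1/d}(z-x_n)/h_1$, and put
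$$
\mu_n=k_1^{-1}\sum_i\delta_{\tilde X_i},\qquad\mu_n^*=k_2^{-1}\sum_j\delta_{\tilde Z_j}.
$$
The masses that these measures give to a fixed box of volume $V$ are scaled binomial counts. Their means tend to $V/\mathcal V_d$ and $\rho_0^{d/2}V/\mathcal V_d$, and their variances tend to zero. Any subsequence therefore has a further subsequence along which these masses converge almost surely for all rational boxes. Along it, almost surely,
$$
\mu_n\to dy/\mathcal V_d,\qquad\mu_n^*\to\rho_0^{d/2}\,dy/\mathcal V_d\qquad\text{vaguely}.
$$
It suffices to prove the limit in (A5) for such a realisation. We may also assume that there are no ties in the distances that determine the $W_i(x_n)$.

Define
$$
F_n(y,u)=\psi\big(\mu_n\{y':\|y'-u\|\le\|y-u\|\}\big)\in[0,1].
$$
At $(y,u)=(\tilde X_i,\tilde z)$, the argument of $\psi$ is the rank of $X_i$ about $z$, divided by $k_1$. Thus $k_1\omega_i(z)=\{1+o(1)\}F_n(\tilde X_i,\tilde z)$, where the factor in braces depends on neither $i$ nor $z$.

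If $y_n\to y$, $u_n\to u$ and $\|y-u\|\ne1$, vague convergence gives $F_n(y_n,u_n)\to\psi(\|y-u\|^d)$. Apply (F3) to $\mu_n$ multiplied by a nonnegative continuous function of compact support. It follows that
$$
F_n(y,u_n)\,\mu_n(dy)\to K(y-u)\,dy\tag{A7}
$$
vaguely. The measures on the left have mass at most $k_1^{-1}\sum_i\psi(i/k_1)\le1$, because $\psi$ is nonincreasing. The limit has mass one, so the convergence is weak. The same argument for $\mu_n^*$, with centre $0$, shows that
$$
\lambda_n^*=\sum_jw_j^*\,\delta_{\tilde Z_{(j)}(x_n)}\to K_{\rho_0}(y)\,dy\quad\text{weakly}.
$$

Let $G_n(u,u')=\int F_n(y,u)F_n(y,u')\,\mu_n(dy)$, which lies in $[0,1]$. By (A7) and (F3), whenever $(u_n,u_n')\to(u,u')$,
$$
G_n(u_n,u_n')\to\mathcal V_d\int K(y-u)K(y-u')\,dy.
$$
Finally put $\lambda_n=(1+\rho)\delta_0-\rho\lambda_n^*$. Expanding $\lambda_n\otimes\lambda_n$ into four terms and applying (F3) to each gives
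$$
k_1\sum_iW_i(x_n)^2=\{1+o(1)\}\iint G_n\,d\lambda_n\,d\lambda_n\to\mathcal V_d\int\{(1+\rho_0)K-\rho_0K*K_{\rho_0}\}^2=\kappa(\rho_0).\qquad∎
$$

### A.3 Proof of Corollary 2

Condition (4) implies (2), so (3) holds. Its remainders satisfy the bounds in (5), since $\rho h_1^2/k_2=O(\ell_2h_1^2)$. This proves the first assertion and the sufficiency of (6).

The bounds on $\mathscr R^B$ in (3) and (5) are both $o(\ell_1+\Delta_E)$. If (5) holds as printed, subtracting the two expansions of the regret and dividing by $\nu(\mathcal S)>0$ gives (6). The last assertion follows from the continuity of $\kappa$ and the boundedness of $\rho$. ∎

### A.4 Proof of Corollary 3

Condition (7) implies (2) and also $k_2^{-1/2}=O(h_2^2)$. Hence
$$
\rho h_1^2/k_2=O(k_2^{-1/2}h_1^2h_2^2)=O(\Delta_U),
$$
and (3) gives the first assertion. The second follows by comparing the two expansions of the regret, as in Appendix A.3. ∎
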